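# MaxWeight Scheduling of Coflows in Input-Queued Switches: A Delay Threshold at Half Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case delay of Max-Weight Matching (MWM) in an $N\times N$ input-queued switch. Coflows arrive as a Poisson process with rate bounded away from zero, and each consists of independent flows of bounded size. The worst case changes abruptly at load $\rho=1/2$. At a fixed load below $1/2$, a standard argument gives $O(1)$ packet-level delay and $O(N)$ coflow-level delay. For $\rho\ge\rho_0>1/2$, we construct traffic on which MWM, under any stationary tie-breaking rule, has packet-level delay $\Theta(N/(1-\rho))$. The classical upper bound is therefore tight in both parameters. With FIFO queues and $1-\rho\ge 1/N$, we also construct traffic with coflow-level delay $\Omega\big(N^2/((1-\rho)\log N)\big)$. This is within a logarithmic factor of the upper bound, whereas batching achieves $O(\log N)$ at any fixed load. Linear packet-level delay also occurs at every fixed $\rho>1/2$ with all arrival rates equal. For one particular tie-breaking rule, it occurs under independent Bernoulli arrivals at every fixed load in $[0.9995,1)$.

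## I. Introduction

A stage of a data-parallel job typically releases many flows at once, and the job proceeds only when the last of them has been delivered. Such a group of flows is called a *coflow* [2]. Liang and Modiano [1] studied stochastic coflow arrivals in an $N\times N$ input-queued switch, a common model of a data center fabric. For Poisson arrivals and light-tailed flows, they showed that the best possible scaling of *coflow-level delay* is $\log N$, and that a batching policy attains it.

Their work leaves open the performance of Max-Weight Matching (MWM), the standard throughput-optimal policy. In their simulations, MWM appeared to have logarithmic coflow-level delay and slightly outperformed batching. The available guarantee is far weaker. The classical drift argument bounds the packet-level delay of MWM by $O(N/(1-\rho))$, which yields only $O(N^2/(1-\rho))$ for coflows. As [1] records, the packet-level bound has been conjectured to be loose for many traffic patterns.

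In this paper, we show that these bounds essentially describe the worst case in the model of [1] as soon as the load exceeds $1/2$. The cause is the simultaneous release of a coflow's flows. It makes many inputs busy in the same slots. MWM then leaves some outputs idle, even when their total backlog is huge, because that backlog is spread over many short queues.

Our contributions are as follows. The first three concern Poisson coflows with independent, bounded flows, and hold for every stationary tie-breaking rule.

- For $\rho\ge\rho_0>1/2$, the worst-case packet-level delay of MWM is $\Theta(N/(1-\rho))$. The constants and the bound on flow sizes depend only on $\rho_0$. Since the delay is $O(1)$ at fixed loads below $1/2$, the threshold is sharp.
- If in addition queues are FIFO and $1-\rho\ge1/N$, the worst-case coflow-level delay is $N^2/(1-\rho)$ up to a factor of $O(\log N)$. At a fixed load above $1/2$, MWM can thus be worse than batching by a factor of $\Omega(N^2/\log^2N)$.
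- At every fixed load above $1/2$, the packet-level delay can be $\Theta(N)$ even if all $N^2$ queues have the same arrival rate.
- For a specific tie-breaking rule, the packet-level delay can be $\Theta(N)$ under independent Bernoulli arrivals at every fixed load in $[0.9995,1)$.

These results do not settle the case of identically distributed flows, which is the case simulated in [1].

Section II reviews related work, and Section III collects mathematical tools. Section IV describes the model. Section V gives upper bounds, and Section VI proves the main lower bounds. Section VII treats uniform rates and independent arrivals, and Section VIII concludes.

## II. Related Work

**Delay Scaling in Input-Queued Switches.** MWM is throughput-optimal [3], [4], and quadratic drift bounds on its delay appear in [5], [6]. Below half load, every maximal matching policy is stable [7] and has packet-level delay independent of $N$ [8]. At any fixed load, batching gives logarithmic delay for packets [9] and for coflows [1]. The optimal joint scaling in $N$ and $\rho$ was posed as a problem in [10]; see [11] for recent progress by multi-level batching.

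Maguluri and Srikant [12] proved that MWM has optimal queue scaling in a heavy-traffic limit with all ports saturated, and asked whether this persists outside heavy traffic. The heavy-traffic analysis was extended to correlated arrivals in [13]. We are not aware of an earlier lower bound on the packet-level delay of MWM in a switch that grows with $N$ at a fixed load and with bounded flows.

**Inefficiency of MaxWeight.** It is known that MaxWeight undervalues traffic that is split among many queues. Van de Ven, Borst and Shneer [14] used this to prove instability in wireless systems with an unbounded number of transient flows, and [15] gives examples with spatial interference. Bramson, D'Auria and Walton [16] proved instability in multihop networks. Markakis, Modiano and Tsitsiklis [17] showed that heavy-tailed flows can give infinite mean delay to light-tailed ones.

Our starting point is the effect identified in [14], [15]. Our systems, however, are single-hop and stable, with bounded flows, and the question is how their delay scales.

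## III. Preliminaries

### A. Notation

For matrices, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, $\|\cdot\|$ is the associated norm, and $|\mathbf Q|$ is the sum of the entries. For $\mathbf Q\ge0$, let $w(\mathbf Q)$ be the largest weight of a matching. Throughout, $\epsilon=1-\rho$.

### B. Mathematical Tools

We use the following standard facts.

- **(P1)** If $V(t)$ is stationary and $V(t+1)-V(t)$ is integrable, then this increment has mean zero.
- **(P2)** If $\mathbf x\ge0$ has row and column sums at most $\eta$, then $\langle\mathbf Q,\mathbf x\rangle\le\eta\,w(\mathbf Q)$ (Birkhoff–von Neumann). In particular, $|\mathbf Q|\le Nw(\mathbf Q)$.
- **(P3)** Let $P_v$ be the partial sums of i.i.d. Poisson variables of mean $\mu\le1$. For $x\ge0$,
$$\mathbb P\Big[\max_{v\le s}(\mu v-P_v)\ge x\Big]\le e^{-x^2/(2s)}.$$
For $0\le x\le s$,
$$\mathbb P\Big[\max_{v\le s}(P_v-\mu v)\ge x\Big]\le e^{-x^2/(4s)}.$$
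- **(P4)** Let $\Sigma$ be a sum of independent nonnegative terms, or a compound Poisson sum of nonnegative terms. If $V$ is the expected sum of the squares of the terms, then $\mathbb P[\Sigma\le\mathbb E\Sigma-x]\le e^{-x^2/(2V)}$ for $x\ge0$.

The *height* of a service is the length of the queue just before that service. The next lemma relates heights to the mean queue length.

**Lemma 1.** *Let $Q(t+1)=Q(t)-S(t)+A(t+1)$ be a stationary queue with finite mean and $S(t)\in\{0,1\}$. Suppose $A(t+1)$ is independent of $(Q(t),S(t))$, with mean $a$ and finite variance. Then*
$$\mathbb E[QS]=a\,\mathbb E[Q]+\tfrac12\big(a+\mathbb E[A^2]\big)-a^2.\tag{1}$$
*If $A$ is Poisson or Bernoulli, then*
$$a\,\mathbb E[Q]\ge\mathbb E[(Q-1)S].\tag{2}$$

*Proof.* Applying (P1) to $Q$ gives $\mathbb E[S]=a$. Applying it to $Q^2$ gives
$$-2\mathbb E[QS]+a+2a(\mathbb E[Q]-a)+\mathbb E[A^2]=0,$$
which is (1). In both special cases $\mathbb E[A^2]\le a+a^2$, and (2) follows. ∎

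## IV. System Model

### A. Network Model

Time is slotted, and queue $(i,j)$ holds the packets from input $i$ to output $j$. Arrivals $\mathbf A(t)$ occur at the start of slot $t$, and $\mathbf Q(t)$ is the queue matrix just after them. The switch then sends one packet from each queue of a matching $\mathbf S(t)$ of nonempty queues, so
$$\mathbf Q(t+1)=\mathbf Q(t)-\mathbf S(t)+\mathbf A(t+1).$$
Each queue is FIFO. The order within a queue matters only for Theorem 3.

MWM chooses $\mathbf S(t)$ with $\langle\mathbf Q(t),\mathbf S(t)\rangle=w(\mathbf Q(t))$. Such a matching is maximal: every nonempty queue has a busy input or a busy output. Ties are broken by an arbitrary *stationary* rule, that is, one that depends only on $\mathbf Q(t)$ and fresh randomness.

### B. Coflow Abstraction

The numbers $\nu(t)$ of coflows arriving in successive slots are i.i.d. Poisson with mean $\lambda$. Each coflow is an independent copy of a random matrix $\mathbf X$, where $X_{ij}$ is its number of packets for queue $(i,j)$.

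**Definition 1.** The traffic is *$K$-bounded* if the entries $X_{ij}$ are independent, $X_{ij}\le K$, and $\lambda\ge1/K$. It has *load at most $\rho$* if every row and column of the rate matrix $a_{ij}=\lambda\mathbb E[X_{ij}]$ sums to at most $\rho$.

For constant $K$ and $\rho<1$, the row and column sums of $\mathbf X$ have exponential moments bounded independently of $N$. Such traffic therefore satisfies the assumptions of [1].

The chain $\mathbf Q(t)$ can reach the empty state from every state. By the usual quadratic Foster argument [3], [4], it has a unique stationary law, with finite mean. We work with the stationary process indexed by all integers.

Let $D_p$ be the mean delay of a packet, and let $D_c$ be the mean time until all packets of a coflow have left. Both count the arrival and departure slots. With $\Lambda=\sum_{ij}a_{ij}\le N$, Little's law gives
$$D_p=\mathbb E|\mathbf Q|/\Lambda,\qquad D_c\le\mathbb E|\mathbf Q|/\lambda.\tag{3}$$
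The inequality holds because every unfinished coflow has a packet in the switch.

## V. Upper Bounds on Delay

We first record the benchmarks for our lower bounds. The proof adapts the arguments of [5]–[8] to coflow arrivals.

**Theorem 1.** *For $K$-bounded traffic of load at most $\rho<1$, MWM satisfies*
$$D_p\le\frac{KN}{1-\rho},\qquad D_c\le\frac{K^2N^2}{1-\rho}.$$
*If $\rho<1/2$, then also*
$$D_p\le\frac{3K}{1-2\rho},\qquad D_c\le\frac{3K^2N}{1-2\rho}.$$

*Proof.* Let $L\le K$ be the largest flow size. Then $\mathbb E[A_{ij}^2]\le La_{ij}+a_{ij}^2$, so (1) gives $\mathbb E[Q_{ij}S_{ij}]\le a_{ij}\mathbb E[Q_{ij}]+La_{ij}$. Summing over queues and using (P2), we obtain
$$\mathbb E[w(\mathbf Q)]\le\frac{L\Lambda}{1-\rho}.\tag{4}$$
The first two bounds follow from (P2) and (3).

For a port $v$, let $Q_v,S_v,A_v,a_v$ be the sums over its queues. Independence of the flow sizes gives $\mathbb E[A_v^2]\le2Ka_v+a_v^2$. By (1),
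$$\mathbb E[Q_vS_v]\le\rho\,\mathbb E[Q_v]+\tfrac32Ka_v.$$
Maximality gives $\sum_vQ_vS_v\ge|\mathbf Q|$, while $\sum_vQ_v=2|\mathbf Q|$. Hence $(1-2\rho)\mathbb E|\mathbf Q|\le3K\Lambda$, and (3) completes the proof. ∎

**Remark 1.** For fixed $K$ and $\rho<1$, batching as in [1], [9] gives $D_c=O(\log N)$ on all such traffic, uniform or not. Use frames of $T=\lceil C\log N\rceil$ slots and clear the frames in order. By König's edge-coloring theorem, a frame can be cleared in $\tau$ slots, where $\tau$ is its largest port total. For large $C$, Chernoff and union bounds give $\mathbb E[\tau]\le(1+\rho)T/2$ and $\mathbb E[\tau^2]=O(T^2)$. By Kingman's bound, a frame waits at most $\mathrm{Var}(\tau)/(2(T-\mathbb E[\tau]))=O(T)$ slots on average.

## VI. MaxWeight Scheduling above Half Load

Fix $\rho_0\in(1/2,1)$. In this section and Appendix A, $c$ and $C$ denote positive constants that depend only on $\rho_0$ and may change from line to line.

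### A. Blocking Traffic

We designate some *main inputs* and some *main outputs*. Each main port has a *private queue*, which joins it to a partner port that carries no other traffic. Every coflow brings

- exactly $L$ packets to the private queue of each main input;
- one packet, with probability $p$, to the private queue of each main output.

Write $B_i(t)$ and $B'_j(t)$ for the lengths of these queues. Queues from main inputs to main outputs are called *cross queues*, and their services are *cross services*.

Define the stationary single-server queue
$$W(t+1)=(W(t)-1)^++L\,\nu(t+1),$$
and call slot $t$ *quiet* if $W(t)=0$. The private queue of a main input has the same arrivals as $W$ and is served at most once per slot. Hence $B_i(t)\ge W(t)$ for all main inputs simultaneously.

In any matching, a cross queue $(i,j)$ can be replaced by the private queues of $i$ and $j$. Under MWM, therefore,
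$$S_{ij}(t)=1\ \Longrightarrow\ Q_{ij}(t)\ge B_i(t)+B'_j(t)\ge W(t)+B'_j(t).\tag{5}$$

For a threshold $h$, call a cross service *low* if its height is at most $h$. The next lemma shows that a main output can have room for cross traffic of rate $r$, while low services can carry only part of that rate.

**Lemma 2 (Blocking).** *There is $\theta\in(0,1/4]$, depending only on $\rho_0$, such that the following holds. For every $\rho\in[\rho_0,1)$ there are $\lambda,L,p,r$ and an integer $h\ge100/\theta$ with*
$$c\le\lambda\le1,\quad L\le C,\quad c\epsilon\le r\le C\epsilon,\quad c/\epsilon\le h\le C/\epsilon,$$
$$\lambda L\le\rho-c\epsilon,\qquad\lambda p+r\le\rho-c\epsilon.\tag{6}$$
*Add any bounded cross traffic that keeps the load at most $\rho$. Fix a main output $j$ and an interval of $s$ slots. Under MWM, each of the following events has probability at most $Ce^{-c\epsilon^2s}$:*

*(a) output $j$ has more than $(1-2\theta)rs$ low services in the interval;*

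*(b) the interval has fewer than $\epsilon s/2$ quiet slots;*

*(c) output $j$ has more than $h+C\epsilon s$ cross services in the interval, and a low service in the next slot.*

*Proof.* See Appendix A. ∎

The role of half load is easiest to see when $p=0$ and $L$ is much larger than $h$. Then $W>h$ in a fraction of slots close to $\lambda L$, which can be close to $\rho$. By (5), low services are confined to a fraction close to $1-\rho$. A main output may need service in a fraction close to $\rho$, so low services do not suffice once $\rho>1/2$.

### B. Performance of MWM

**Theorem 2 (Packet-level Delay).** *For every $\rho_0\in(1/2,1)$ there are $K,N_0,c>0$ such that the following holds. For all $N\ge N_0$ and $\rho\in[\rho_0,1)$, there is $K$-bounded traffic of load at most $\rho$ on which MWM, under every stationary tie-breaking rule, has*
$$\mathbb E|\mathbf Q|\ge\frac{cN^2}{1-\rho},\qquad D_p\ge\frac{cN}{1-\rho}.$$

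**Theorem 3 (Coflow-level Delay).** *For every $\rho_0\in(1/2,1)$ there are $K,N_0,c>0$ such that the following holds. For all $N\ge N_0$ and $\rho\in[\rho_0,1-1/N]$, there is $K$-bounded traffic of load at most $\rho$ on which MWM with FIFO queues, under every stationary tie-breaking rule, has*
$$D_c\ge\frac{cN^2}{(1-\rho)\log N}.$$

By Theorem 1, the first result is tight up to a constant and the second up to a factor of $O(\log N)$.

### C. Proof of Theorem 2

Take $n=\lfloor N/2\rfloor$ main inputs and $m=\lfloor c_0n\rfloor$ main outputs. Each coflow brings one packet to each cross queue, independently, with probability $r/(\lambda n)$. The cross load is $r$ at a main output and at most $c_0r$ at a main input. By (6), the total load is at most $\rho$ for a sufficiently small constant $c_0\le1$.

Letting $s\to\infty$ in Lemma 2(a) shows that low services at output $j$ have rate at most $(1-2\theta)r$. All its cross services together have rate $r$, so those of height greater than $h$ have rate at least $2\theta r$. Each cross queue has Poisson arrivals of rate $r/n$. Summing (2) over main inputs gives
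$$\frac rn\sum_i\mathbb E[Q_{ij}]\ge2\theta rh.$$
Thus $\mathbb E|\mathbf Q|\ge2\theta hnm\ge cN^2/\epsilon$, and (3) bounds $D_p$. ∎

### D. Proof of Theorem 3

The backlog just constructed can belong to few coflows, since each coflow contributes many packets to it. We now build a backlog of packets that are so rare that they come from different coflows. MWM will avoid them when $W$ is large because their inputs are occupied. It will avoid them when $W$ is small because their outputs have better choices.

Set
$$k=\lceil C_1\log N\rceil,\qquad m=\lfloor N/(4k)\rfloor,\qquad n=\lfloor N/4\rfloor.$$
The constant $C_1$ is chosen in Step 3, and the constants before that step do not depend on it. There are $m$ main outputs and two kinds of main inputs.

- Each main output has $k$ *feeder* inputs of its own. A coflow brings one packet from each feeder to its output with probability $r/(\lambda k)$.
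- There are $n$ *probe* inputs. A coflow brings one packet from each probe input to each main output with probability $\epsilon/(nm)$.

All entries are independent. Including partners, we use $mk+n+m\le N$ ports on each side. A feeder has cross load $r/k$, and probe traffic adds at most $\epsilon/m$ to any port. By (6), the load is at most $\rho$ for large $N$.

Put $g=\lfloor\theta h/16\rfloor$, so that $g\ge1$ and $g=\Theta(1/\epsilon)$. Fix a main output $j$ and a slot $t$.

**Step 1: Many feeder queues are long.**

**Lemma 3.** *With probability at least $1-C\epsilon^{-2}e^{-ck}$, at least $\theta k/4$ feeders $i$ of output $j$ have $Q_{ij}(t)\ge4g$.*

*Proof.* Let $Y=\sum_i\min(Q_{ij},h)$, summed over these feeders, and let $y=\theta hk$. Only a low service can decrease $Y$, and it does so by at most one.

Reveal the coflows one at a time. Just before a coflow arrives, mark the $k'=\lceil(1-\theta)k\rceil$ shortest feeder queues of $j$. The number of packets it brings to marked queues is $\mathrm{Bin}(k',r/(\lambda k))$, independently of the past and of all arrival counts. When $Y<y$, fewer than $\theta k$ queues have length at least $h$. In that case every packet brought to a marked queue increases $Y$ by one.

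Let $Z_s$ count these packets in slots $t-s+1,\dots,t$. Let $\Gamma_s$ count the low services at $j$ in slots $t-s,\dots,t-1$. If $Y<y$ throughout slots $t-s+1,\dots,t$, then
$$Y(t)\ge Y(t-s)+Z_s-\Gamma_s.\tag{7}$$

The variable $Z_s$ is compound Poisson with mean at least $(1-\theta)rs$. The expected sum of its squared terms is at most $(r+r^2/\lambda)s\le Cs$. Put $s_0=\lfloor y/(2r)\rfloor\ge ck/\epsilon^2$. By (P4) and Lemma 2(a),
$$Z_s\ge(1-\tfrac32\theta)rs\quad\text{and}\quad\Gamma_s\le(1-2\theta)rs\qquad\text{for all }s\ge s_0,\tag{8}$$
except with probability at most $\sum_{s\ge s_0}Ce^{-c\epsilon^2s}\le C\epsilon^{-2}e^{-ck}$.

Assume (8). There is a latest slot $t-s\le t$ with $Y\ge y$, since otherwise (7) would give $Y(t)\ge\theta rs/2$ for all $s\ge s_0$. If $s\ge s_0$, then (7) gives $Y(t)\ge y$. If $s<s_0$, it gives $Y(t)\ge y-\Gamma_{s_0}\ge y/2$.

Queues shorter than $\theta h/4$ contribute at most $y/4$ to $Y(t)$, and each other queue contributes at most $h$. Hence at least $\theta k/4$ queues have length at least $\theta h/4\ge4g$. ∎

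**Step 2: Short probe queues are rarely served.**

A long feeder queue does not by itself exclude a probe service, because the feeder's private queue may also be long. The next proof shows that this is unlikely to happen at all these feeders at once.

**Lemma 4.** *The probability that output $j$ serves a probe queue at height at most $g$ in slot $t$ is at most $C\epsilon^{-2}e^{-ck}$.*

*Proof.* For a feeder $i$ of $j$, define its excess and its margin by
$$x_i=B_i-W\ge0,\qquad G_i=Q_{ij}-x_i.$$
By maximality, a nonempty private queue is served whenever its feeder has no cross service. So $x_i$ increases by one when there is a cross service and $W\ge1$. It decreases by one when $W=0$, $x_i>0$ and there is no cross service. Otherwise it is unchanged. In particular,
$$G_i(u+1)-G_i(u)\ge\mathbf 1\{W(u)=0\}-2S_{ij}(u)\qquad\text{if }x_i(u)>0.\tag{9}$$

We also have $G_i\ge-1$ at all times. Indeed, $G_i=0$ whenever the switch is empty, and $G_i$ can decrease only at a cross service. At such a service, (5) gives $G_i\ge W$, and the decrease is at most $1+\mathbf 1\{W\ge1\}$.

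Consider the $s_1=\lfloor c_1k/\epsilon^2\rfloor$ slots before $t$. For a sufficiently small constant $c_1$ and all large $k$,
$$h+C\epsilon s_1\le g\theta k/4,\qquad\epsilon s_1/2\ge5g+1,\tag{10}$$
where $C$ is the constant in Lemma 2(c). Exclude events (b) and (c) for this interval, and the exceptional event of Lemma 3. Their total probability is at most $C\epsilon^{-2}e^{-ck}$.

Suppose that $j$ nevertheless serves a probe queue at height at most $g$ in slot $t$. This service is low, and $W(t)\le g$ by (5). By (10), output $j$ had at most $g\theta k/4$ cross services in the interval. Hence some feeder $i$ with $Q_{ij}(t)\ge4g$ had at most $g$ of them.

If $x_i$ was zero at some slot of the interval, then $x_i(t)\le g$, so $G_i(t)\ge3g$. Otherwise, (9) and (10) give
$$G_i(t)\ge-1+(5g+1)-2g=3g.$$
In both cases,
$$Q_{ij}(t)-B_i(t)=G_i(t)-W(t)\ge2g.$$
Remove the probe queue from the schedule, remove the private queue of $i$ if it is scheduled, and add $(i,j)$. The weight increases by at least $g$, which contradicts the choice made by MWM. ∎

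**Step 3: Bound the coflow-level delay.**

Since $\epsilon\ge1/N$, we can choose $C_1$ so that the bound in Lemma 4 is at most $N^{-4}$. Probe services of height at most $g$ then have total rate at most $N^{-3}$. The fraction of coflows that have a packet sent in such a service is at most $N^{-3}/\lambda$.

A typical coflow has a probe packet with probability at least $1-e^{-\epsilon}\ge\epsilon/2$. If it has one, tag the first in a fixed order of the queues. Under FIFO, the tagged packet can leave at a height greater than $g$ only after at least $g$ packets have joined the queue behind it.

Let $\Delta=\lfloor gnm/(2\lambda\epsilon)\rfloor$. During the packet's first $\Delta$ slots, the expected number of arrivals behind it is at most $\Delta\lambda\epsilon/(nm)\le g/2$. By Markov's inequality, fewer than $g$ arrive with probability at least $1/2$. For large $N$, therefore,
$$\mathbb P[\text{coflow-level delay}>\Delta]\ge\frac\epsilon4-\frac1{\lambda N^3}\ge\frac\epsilon8.$$
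It follows that
$$D_c\ge\frac{\epsilon\Delta}8\ge c\,gnm\ge\frac{cN^2}{\epsilon\log N}.\qquad∎$$

### E. Discussions

**Tail delay.** At a fixed load, Step 3 shows that a constant fraction of all coflows wait $\Omega(N^2/\log N)$ slots.

**Other weight functions.** Case 1 of Appendix A has $p=0$, and its traffic is admissible for every $\rho\ge\rho_0$. With this traffic, the proof of Theorem 2 uses only that a cross queue is never served while the private queue of its input is longer. The bound $D_p=\Omega(N)$ therefore also holds for greedy longest-queue-first matching, and for MWM with weights $f(Q_{ij})$, where $f$ is strictly increasing and $f(0)=0$. Here we assume that the policy has a steady state with finite mean.

**Heavy traffic.** Theorem 2 is consistent with [12], where arrivals are independent across queues and all limiting rates are positive. Our arrivals are correlated, and our cross rates vanish as $\rho\to1$.

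## VII. Uniform Rates and Independent Arrivals

The constructions above use unequal rates and simultaneous arrivals. Either feature can be removed while keeping linear packet-level delay.

**Theorem 4 (Uniform Rates).** *For every fixed $\rho\in(1/2,1)$ there is $K$ such that the following holds for all large $N$. There is $K$-bounded traffic with $a_{ij}=\rho/N$ for all $i,j$ on which MWM, under every stationary tie-breaking rule, has $D_p=\Theta(N)$.*

*Proof.* See Appendix B. ∎

The flows in this construction have equal means but different variances.

For the last result we replace coflows by the classical model, in which the $A_{ij}(t)$ are Bernoulli variables, independent across queues and slots. The tie-breaking rule now supplies the synchronization.

**Theorem 5 (Independent Arrivals).** *Fix $\rho\in[0.9995,1)$. For all large $N$, there are independent Bernoulli arrivals of load $\rho$ and a stationary tie-breaking rule, using one fair coin per slot, for which MWM has $\mathbb E|\mathbf Q|=\Theta(N^2)$ and $D_p=\Theta(N)$.*

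*Proof.* See Appendix C. ∎

Thus, even at a fixed load in the classical model, an analysis that covers all rate matrices and all tie-breaking rules cannot improve the dependence on $N$ in the drift bound.

## VIII. Conclusion and Future Work

We have determined the worst-case delay of MWM for Poisson coflows with independent, bounded flows above half load. The bounds are tight up to a constant for packets. For coflows, with FIFO queues and $1-\rho\ge1/N$, they are tight up to a logarithmic factor.

Three questions remain. The first is whether the factor $\log N$ in Theorem 3 can be removed. The second is whether MWM has logarithmic coflow-level delay when the flows are identically distributed, as the simulations in [1] suggest. The third is whether Theorem 5 remains true when MWM chooses uniformly among the maximum-weight matchings.

## Appendix

### A. Proof of Lemma 2

In both cases below, $b=\lambda L$ satisfies $1-b\ge\epsilon$. Number the slots of the interval $1,\dots,s$, and let $I$ be the number of quiet ones. Put $P_v=\nu(2)+\dots+\nu(v+1)$. Summing the recursion for $W$ up to slot $s+1$, and up to the last quiet slot, gives
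$$s-W(1)-LP_s\le I\le1+\max_{0\le v\le s}(v-LP_v).\tag{11}$$

The variable $W(1)-1$ is stochastically dominated by the supremum of the random walk $LP_v-v$. For $\alpha=\epsilon/L$ we have $\lambda(e^{\alpha L}-1)\le\alpha b(1+\epsilon)\le\alpha$. Thus $e^{\alpha(LP_v-v)}$ is a supermartingale, and
$$\mathbb P[W(1)>1+x]\le e^{-\epsilon x/L}.$$
Together with (11) and (P3), this shows that for each fixed $\eta>0$,
$$\mathbb P\big[|I-(1-b)s|>\eta\epsilon s\big]\le Ce^{-c\epsilon^2s},\tag{12}$$
with constants that also depend on $\eta$. Taking $\eta=1/2$ proves (b).

**Case 1: $\epsilon\ge10^{-6}$.** Let $\gamma=\rho_0-1/2$, and set
$$b=r=\frac{1+\gamma}2,\quad\theta=\frac\gamma8,\quad h=\Big\lceil\frac{100}\theta\Big\rceil,\quad L=\Big\lceil\frac{2h}\gamma\Big\rceil,\quad\lambda=\frac bL,\quad p=0.$$
The required parameter bounds hold because $\epsilon$ is bounded away from zero. Event (c) is impossible if $C\ge10^6$.

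By (5), a low service requires $W\le h$. Between coflow arrivals, $W$ falls by one per slot until it reaches zero. The number of low services at $j$ is therefore at most $I+h(P_s+1)$. Since $1-b+h\lambda\le1/2$, (12) and (P3) show that this number is at most
$$(1/2+\gamma/4)s\le(1-2\theta)rs,$$
except with probability $Ce^{-cs}$. This proves (a).

The same construction works when $10^{-6}$ is replaced by any smaller positive constant depending only on $\rho_0$. We use it for all $\epsilon\ge10^{-6}\theta$.

**Case 2: $\epsilon<10^{-6}\theta$.** Keep the same $\theta$, and set
$$L=1,\quad\lambda=1-2\epsilon,\quad r=50\epsilon,\quad\lambda p=1-52\epsilon,\quad h=\Big\lfloor\frac1{2000\epsilon}\Big\rfloor.$$
The required parameter bounds again hold.

Suppose that output $j$ has a low service in slot $u+v$. Let $P'_v$ count the arrivals to its private queue in slots $u+1,\dots,u+v$. By (5), $B'_j(u+v)\le h$. The private queue is not served during a cross service, so
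$$\#\{\text{cross services at }j\text{ in slots }u,\dots,u+v-1\}\le h+v-P'_v.\tag{13}$$
By (P3), $s-P'_s\le53\epsilon s$ except with probability $e^{-\epsilon^2s/2}$. This proves (c).

For (a), let $T=36h^2$. Starting from slot 1, begin an *episode* of $T$ slots whenever $W\le h$ and no episode is in progress. Continue this definition beyond the interval. Every low service in the interval lies in an episode. For an episode beginning in slot $u$, we define two variables from the arrivals in slots $u+1,\dots,u+T$.

First, let $P$ be the number of coflows in these slots. As in (11), the episode has at least
$$J=(T-h-P)^+$$
quiet slots. If $P^*$ is Poisson with mean $T$, then $\mathbb E[(T-P^*)^+]=T\,\mathbb P[P^*=T]\ge\sqrt T/e$. Since $P$ is stochastically dominated by $P^*$,
$$\mathbb E[J]\ge(6/e-1)h\ge1.2h,\qquad\mathbb E[J^2]\le T+4\epsilon^2T^2\le37h^2.$$

Second, apply (13) to the last low service of the episode, if there is one. Since $52\epsilon T\le h$, the episode has at most
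$$U=1+2h+M,\qquad M=\max_{0\le v\le T}(\lambda pv-P'_v),$$
low services at $j$. By (P3), $\mathbb P[M\ge x]\le e^{-x^2/(72h^2)}$. Hence $\mathbb E[U]\le11h$, and $U/h$ has a sub-Gaussian tail with absolute constants.

Episodes begin at stopping times and use disjoint sets of subsequent arrivals, so the pairs $(J_1,U_1),(J_2,U_2),\dots$ are i.i.d. Let $q=\lceil2\epsilon s/h\rceil\ge c\epsilon^2s$. By (12), (P4) and a Chernoff bound, we have
$$I\le2.2\epsilon s,\qquad\sum_{l\le q}J_l>1.1hq\ge2.2\epsilon s,\qquad\sum_{l\le q}U_l\le12hq,$$
except with probability $Ce^{-c\epsilon^2s}$.

If more than $q$ episodes began in the interval, the first $q$ would lie inside it, contradicting the first two inequalities. The number of low services is thus at most $12hq\le24\epsilon s+12h$. When $\epsilon s\ge12h$, this is at most $25\epsilon s\le(1-2\theta)rs$. Otherwise $\epsilon^2s\le1$, and (a) holds after increasing $C$. ∎

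### B. Proof of Theorem 4

We compare the switch with a fractional reference system through their squared distance. The idea comes from the nonexpansiveness of MaxWeight fluid dynamics; see [18].

**Traffic.** Choose $\delta>0$ with $\alpha:=\rho(1-\delta)-1/2>0$. Set $n=\lceil(1-\delta)N\rceil$ and $L=\lceil5/(\alpha^2\delta)\rceil$, and let $d$ be a large constant. Call $\{1,\dots,n\}^2$ the *block*.

Inside the block, $X_{ij}=L$ with probability $d/n$. Outside it, $X_{ij}=1$ with probability $dL/n$. Entries are independent and otherwise zero. With $\lambda=\rho n/(dLN)$, every queue has rate $\rho/N$.

**Reference system.** Put $d'=\lceil d+d^{2/3}\rceil$ and $\eta=4d^{-1/3}$. For each coflow $f$, take the $0/1$ support of its block entries and delete all entries whose row or column has more than $d'$ ones. Call the result $\mathbf H_f$. By Chebyshev's inequality, a present entry is deleted with probability at most $2d^{-1/3}$. Hence
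$$\mathbb E|\mathbf H_f|\ge(1-\eta)nd'.$$
Choose $d$ so large that
$$b:=\lambda Ld'\le\frac{1+\rho}2,\qquad\eta L\Big(2+\frac1{1-\rho}\Big)\le1.\tag{14}$$
Note that $b\ge1/2+\alpha$.

Each coflow enters the reference system at level $y_f=L$. In each slot, the oldest coflow $f^*$ among those of highest level has its level reduced by $1/d'$. A coflow leaves at level zero. This is a single-server queue of load $b$, independent of the matrices $\mathbf H_f$. Its stationary population has a second moment bounded independently of $N$.

Let $\ell$ be the highest level, and put
$$\mathbf R=\sum_fy_f\mathbf H_f,\qquad\boldsymbol\sigma=\mathbf H_{f^*}/d'.$$
All three are zero when the reference system is empty. The row and column sums of $\boldsymbol\sigma$ are at most one. Each coflow is served at levels at most $\alpha L$ for at most $\alpha Ld'$ slots, so
$$\mathbb P[\ell\le\alpha L]\le1-b+\alpha b\le1/2.\tag{15}$$

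**Comparison.** Let $\bar{\mathbf Q}$ and $\bar{\mathbf S}$ be the restrictions to the block, and let $\mathbf V=\bar{\mathbf Q}-\mathbf R$. If $\mathbf F(t)$ counts the arriving packets of deleted flows, then
$$\mathbf V(t+1)=\mathbf V(t)-\bar{\mathbf S}(t)+\boldsymbol\sigma(t)+\mathbf F(t+1).$$
The matrix $\mathbf F(t+1)$ is independent of the past. Its mean has row and column sums at most $\eta$, and $\mathbb E\|\mathbf F\|^2\le2\eta LN$. Also, $\mathbf V-\bar{\mathbf S}+\boldsymbol\sigma\le\bar{\mathbf Q}$ entrywise, and $\|\bar{\mathbf S}-\boldsymbol\sigma\|^2\le2N$. Applying (P1) to $\|\mathbf V\|^2$, and then (P2) and (4), gives
$$\mathbb E\langle\mathbf V,\bar{\mathbf S}-\boldsymbol\sigma\rangle\le N+\frac{\eta LN}{1-\rho}+\eta LN.\tag{16}$$

Let $w'$ be the weight that MWM serves outside the block. By (P2), $\langle\bar{\mathbf Q},\bar{\mathbf S}-\boldsymbol\sigma\rangle\ge-w'$. Moreover,
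$$\langle\mathbf R,\boldsymbol\sigma\rangle\ge\ell\,|\mathbf H_{f^*}|/d',\qquad\langle\mathbf R,\bar{\mathbf S}\rangle\le\ell|\bar{\mathbf S}|+L\sum_{f\ne f'}\langle\mathbf H_f,\mathbf H_{f'}\rangle.$$
The last sum runs over coflows present in the reference system. Each term has conditional mean at most $d^2$, so the sum has mean $O(1)$ as $N\to\infty$. Substituting into (16) and using (14), we obtain
$$\mathbb E[w']\ge\mathbb E\big[\ell\,(n-|\bar{\mathbf S}|)\big]-2N-O(1).\tag{17}$$

Let $Z$ count the services from inputs $i\le n$ to outputs $j>n$. Then $Z\le n-|\bar{\mathbf S}|$ and $Z\le N-n$. Rate balance gives $\mathbb E[Z]\ge(1/2+\alpha)(N-n)$. By (15),
$$\mathbb E[\ell Z]\ge\alpha L\Big(\mathbb E[Z]-\frac{N-n}2\Big)\ge\alpha^2L(N-n)\ge5N-O(1).$$
Thus (17) gives $\mathbb E[w']\ge3N-O(1)$.

Each queue outside the block has Poisson arrivals. Summing (2) over these queues gives $(\rho/N)\,\mathbb E|\mathbf Q|\ge\mathbb E[w']-N$. Hence $\mathbb E|\mathbf Q|\ge N^2$ for large $N$. Equation (3) and Theorem 1 complete the proof. ∎

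### C. Proof of Theorem 5

The upper bounds follow from the proof of (4) with $L=1$. For the lower bounds, let $n=\lfloor N/4\rfloor$.

**Traffic.** An *input gadget* has inputs $i,i'$ and outputs $j,j'$. Its queues are $(i,j)$, $(i,j')$ and $(i',j)$. Each has arrival rate $1/4$, and their lengths are denoted $x,y,z$, respectively. The port $i$ is the gadget's *hub*. An *output gadget* is the mirror image, with inputs and outputs exchanged.

Take $n$ disjoint gadgets of each kind. Join every input hub to every output hub by a cross queue of rate $r/n$, where $r=\rho-1/2$. The load is $\rho$.

The best matching inside a gadget has weight $\max(x,y+z)$. Without the hub, the best weight is $z$. Call a hub *claimed* if the first number is larger, that is, if $y>0$ or $x>z$.

**Tie-breaking.** First choose a maximum-weight matching with the fewest busy hubs, resolving remaining ties in a fixed order. This matching has two properties.

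1. A gadget does not use an unclaimed hub. Otherwise, replacing its $x$-queue by its $z$-queue would free the hub without losing weight.
2. A cross service of height one uses two unclaimed hubs. Otherwise, returning a claimed hub to its gadget would free the other hub without losing weight.

Call a gadget *tied* if its hub has no cross service, $y>0$ and $x=y+z$. Now toss one fair coin $\xi(t)$. If $\xi(t)=1$, tied input gadgets serve their $x$-queues, while tied output gadgets serve their $y$-queues and their nonempty $z$-queues. If $\xi(t)=0$, the roles are reversed. This step preserves the weight and both properties.

**Effect of the coin.** Let $U(t)$ and $V(t)$ count the claimed input hubs and output hubs. Each gadget uses its hub at rate $1/2$, so property 1 gives $\mathbb E[U],\mathbb E[V]\ge n/2$.

Fix $\mathbf Q(t)$ and $\mathbf A(t+1)$. Let $U^e,V^e$ be the values of $U(t+1),V(t+1)$ when $\xi(t)=e$. A tied gadget that serves its $x$-queue keeps $y>0$, so its hub remains claimed. Every gadget therefore makes a nonnegative contribution to
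$$\Sigma=(U^1-U^0)+(V^0-V^1).$$
A tied gadget in state $(x,y,z)=(1,1,0)$ contributes one if its only arrival in the next slot is to its $z$-queue. This has probability $9/64$. Furthermore,
$$\mathbb E[\max(U,V)]\ge\tfrac12\mathbb E[U^1]+\tfrac12\mathbb E[V^0]=\tfrac12\mathbb E[U+V]+\tfrac14\mathbb E[\Sigma]\ge\frac n2+\frac{\mathbb E[\Sigma]}4.\tag{18}$$

Let $\kappa n$ be the rate of cross services of height at least two. By maximality and property 2, a nonempty gadget sends a packet unless its hub takes part in such a service. Each gadget sends packets at rate $3/4$. The expected number of empty gadgets is thus at least $2n(1/4-\kappa)$.

An empty gadget enters state $(1,1,0)$ in the next slot with probability $3/64$. A gadget in that state is tied unless its hub takes part in a cross service of height at least two. Hence
$$\mathbb E[\Sigma]\ge\frac9{64}\Big[\frac3{64}\cdot2n\Big(\frac14-\kappa\Big)-2\kappa n\Big]\ge\frac{9n}{64}\Big(\frac3{128}-3\kappa\Big).\tag{19}$$

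**Rate balance.** By property 2, a slot has at most $n-\max(U,V)$ cross services of height one. These services have rate $(r-\kappa)n$. From (18) and (19),
$$\rho-\frac12-\kappa\le\frac12-\frac{27}{32768}+\frac{27\kappa}{256}.$$
For $\rho\ge0.9995$, this forces $\kappa\ge10^{-4}$. Summing (2) over the cross queues gives $(r/n)\,\mathbb E|\mathbf Q|\ge\kappa n$. Thus $\mathbb E|\mathbf Q|=\Omega(N^2)$, and $D_p=\Omega(N)$ by Little's law. ∎
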